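# Monotone and Banded Low Rank Approximation via Robust Shrinkage and Alternating Minimization in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $A\in\mathbb R^{m\times n}$ and a set $\Omega$ of observed positions, masked low rank approximation seeks a rank-$k$ matrix with least squared error on $\Omega$. We study two kinds of masks that come from an ordering: monotone masks, such as the causal mask of attention, and masks that hide a band. For both, Musco, Musco and Woodruff [MMW21] obtained additive error with rank $k\cdot\mathrm{poly}(\log n/\epsilon)$ and left relative error open.

We obtain relative error for both, on arbitrary inputs, with a rank that depends on neither the dimensions nor the bandwidth. For monotone masks and every $r\ge k$, a deterministic algorithm finds a rank-$r$ matrix within a factor $(1+\epsilon)\frac{r+1}{r+1-k}$ of the rank-$k$ optimum. For banded masks, rank $r=O(k/\epsilon)$ suffices for a factor $1+\epsilon$. Both bounds carry an arbitrarily small additive term, which is unavoidable and affects neither the rank nor the operation count. The algorithms use $\widetilde O(|\Omega|r+(m+n)r^3)$ arithmetic operations.

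## 1 Introduction

Low rank approximation is solved by the singular value decomposition when every entry counts. When only the entries in a mask $\Omega$ count, it is NP-hard already in rank one [GG11]. The matrix completion literature avoids this hardness by taking $\Omega$ random and the target incoherent. Many masks in machine learning, however, are fixed by an ordering of the data.

In a *monotone* mask, each row observes a prefix of the columns. This is the pattern left by subjects who drop out of a study, and it is also the causal mask of a sequence model. The lower triangle of a rank-$k$ matrix is a causal linear attention matrix with $k$ features [KVPF20], and limits of such matrices describe state space models with $k$ states [DG24]. Fitting a state space model to an attention matrix in Frobenius norm is a step in distilling transformers [BLX+24]. In a *banded* mask, the entries with $|i-j|<p$ are hidden. This amounts to approximating a matrix by a banded part plus a low rank part.

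For these two masks, [MMW21] find a matrix of rank $k\cdot\mathrm{poly}(\log n/\epsilon)$ whose squared error is at most
$$\mathrm{OPT}_k+2\epsilon\|P_\Omega(A)\|_F^2+\epsilon\|P_{\Omega^c}(L_{\rm opt})\|_F^2 .$$
Here $\mathrm{OPT}_k$ is the optimal error, $L_{\rm opt}$ attains it, and $P_\Omega$ zeroes the entries outside $\Omega$. The second term does not shrink when the data fit the model well. The third is not bounded by any function of the norm of the data. They leave open whether relative error is possible and whether the rank can be reduced.

We answer both questions for monotone and banded masks. Our starting point is the work of Gu, Song, Yin and Zhang [GSYZ24] on matrix completion. They control an iterate through the leverage scores of its span, and they show that the errors of inexact updates do not accumulate. This brings their running time close to the *verification time*, the cost of evaluating a factorization on $\Omega$.

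Their argument needs every leverage score to be small, which we cannot assume. We use instead that the scores sum to the dimension, and we spend rank on each part of the mask in proportion to its leverage. The tool that makes this possible is an inexact version of Frequent Directions [Lib13], whose guarantee we state in terms of leverage scores.

**Theorem 1.1** (Informal version of Theorems 4.4 and 4.5). *Let $A\in\mathbb R^{m\times n}$ be arbitrary and let $\eta>0$. In time $\widetilde O(|\Omega|r+(m+n)r^3)$, one can compute a matrix of rank at most $r$ whose squared error on $\Omega$ is at most*

- *$(1+\epsilon)\frac{r+1}{r+1-k}\,\mathrm{OPT}_k+\eta$, for any $r\ge k$, if $\Omega$ is monotone;*
- *$(1+\epsilon)\,\mathrm{OPT}_k+\eta$ with high probability, for $r=O(k/\epsilon)$, if $\Omega$ is banded.*

For monotone masks, rank $k$ itself gives a factor of about $k+1$, rank $2k$ gives a factor $2$, and rank $O(k/\epsilon)$ gives a factor $1+\epsilon$. To our knowledge, no earlier polynomial time algorithm for either mask had both its rank and its approximation factor independent of the dimensions and the bandwidth.

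**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 explains the algorithms and states the results formally. Section 5 lists what remains open. The proofs are in the appendix.

## 2 Related Work

Under random sampling and incoherence, alternating minimization recovers a low rank matrix [JNS13], and several methods now run in about verification time [GSYZ24, KLL+23, CLY26]. For arbitrary inputs, [RSW16] obtain relative error in time exponential in the rank of the mask. Woodruff and Yasuda [WY24] obtain it in polynomial time, using a factorization whose inner dimension is $k$ times the rank of the mask. The causal mask has full rank, so neither result helps there. The guarantees of [BRW21] are additive. For the diagonal mask, [MMW21] also give relative error in time exponential in $k$, using the fact that a low rank matrix cannot concentrate on many diagonal entries.

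For the causal mask, our problem is approximation by semiseparable matrices [DV98, VVM05]. Optimal reduction is known in the Hankel norm [DV98]. In Frobenius norm, the usual analysis of sequential truncation, as in [Ose11], loses a factor linear in $n$. Truncating each block of a dyadic partition of the triangle loses nothing in error, but raises the state dimension to $O(k\log n)$. For the related hierarchically semiseparable format, [ACD+25] obtain a factor $O(\log(n/k))$.

We borrow several tools. The shrinkage step is Liberty's [Lib13], and Ghashami and Phillips [GP14] proved its relative error bound for fully observed matrices. What we add is that the shrinkage maps themselves form a state space model, and that the bound survives both the deletion of columns and the replacement of rank by leverage. Alternating between imputation and truncation is the EM method of [SJ03]. Lemma A.1 is the standard analysis of subspace iteration [HMT11], and Lemma A.2 is an inexact form of the thresholding inequalities of [JTK14, LB20]. Lemma D.1 adapts the leave-one-out argument of [CLM+15, CMM17]. The selection rule in Algorithm 3 is the metric median trick, as in [HS16].

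## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the spectral norm, and $\sigma_i(\cdot)$ for the $i$-th largest singular value, which is zero beyond the rank. The submatrix on rows $I$ and columns $J$ is $X_{I,J}$, and $*$ stands for all indices. Matrices may have no rows or no columns. We set $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$ and $\|X\|_\Omega=\|P_\Omega(X)\|_F$.

Time counts exact real arithmetic operations, square roots, comparisons and Gaussian samples. The notation $\widetilde O$ hides factors polylogarithmic in $m$, $n$, $r$, $1/\epsilon$ and $1/\delta$.

### 3.1 Leverage Scores

**Definition 3.1.** Let $Q\in\mathbb R^{n\times d}$ have orthonormal columns. The *leverage* of a set $J\subseteq[n]$ is $\mathrm{lev}_Q(J):=\|Q_{J,*}\|_F^2$.

The leverages of the parts of any partition of $[n]$ sum to $d$.

### 3.2 Background on Masked Low Rank Approximation

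The benchmark throughout is
$$\mathrm{OPT}_k:=\inf_{\mathrm{rank}(L)\le k}\|A-L\|_\Omega^2,\qquad k\ge1 .$$

**Definition 3.2** (Masks). The orderings and partitions below are part of the input.

- $\Omega$ is *monotone* if, after reordering rows and columns, $\Omega=\{(i,j):j\le p_i\}$ with $n\ge p_1\ge\dots\ge p_m\ge0$.
- $\Omega$ is an *interval mask* if row $i$ hides exactly the columns $l_i<j\le u_i$, where $0\le l_i\le u_i\le n$ are integers.
- $\Omega$ is *banded* if it is an interval mask and both $l_i$ and $u_i$ are nondecreasing in $i$. This includes the band $|i-j|<p$ and bands of varying width.
- $\Omega$ is *block monotone* if there are partitions $\{I_b\}$ of $[m]$ and $\{J_b\}$ of $[n]$, with empty parts allowed, such that $I_a\times J_b\subseteq\Omega$ for $a\ne b$ and each $\Omega_b:=\Omega\cap(I_b\times J_b)$ is monotone.

**Remark 3.3** (The term $\eta$ is necessary). Let $A=I_n$ and $\Omega=\{(i,j):j\le i\}$. The rank one matrices $L_{i,j}=\zeta^{i-j}$ with $\zeta\to0$ show that $\mathrm{OPT}_1=0$. But a matrix with zero error is upper triangular with unit diagonal, so it has rank $n$.

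## 4 Technical Overview

We first solve the monotone problem by a single sweep over the rows. We then split a banded mask into four block monotone masks. In each of these, alternating minimization fits the off-diagonal blocks and the sweep corrects the diagonal blocks. The ranks of the corrections add up, and there can be very many blocks, so the main task is to keep their total rank at $O(k/\epsilon)$.

### 4.1 A Sweep with Inexact Shrinkage

Let $\Omega$ be monotone. Let $a_i^\top$ be row $i$ of $P_\Omega(A)$, let $\Pi_i$ be the projection onto the first $p_i$ coordinates, and let $q_j$ be the number of rows that observe column $j$.

The sweep keeps a summary with $r$ rows. At each step it deletes the columns that are no longer observed, appends a row, and compresses back to $r$ rows. Dropping the weakest direction would be a poor way to compress, because an important direction that arrives in small pieces could be dropped every time. We require instead that the discarded mass be spread almost evenly over $r+1$ directions.

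**Lemma 4.1** (Inexact shrinkage). *Let $Y$ have $r+1$ rows and let $\gamma\in(0,1]$. From $YY^\top$, a procedure $\mathrm{Shrink}$ computes $T\in\mathbb R^{r\times(r+1)}$ with $\|T\|\le1$ such that $\Delta:=Y^\top(I-T^\top T)Y\succeq0$ satisfies*
$$\|\Delta\|\le\frac{1+\gamma}{r+1}\,\mathrm{tr}\,\Delta. \tag{1}$$
*For $r\ge1$ it takes $O(r^3\log(2r/\gamma))$ time.*

The analysis uses no other property of $T$, so $\gamma$ need not decrease with the number of steps or with a condition number.

> **Algorithm 1.** $\mathrm{Sweep}(A,\Omega,r,\gamma)$
>
> 1. Set $B_0\gets0\in\mathbb R^{r\times n}$.
> 2. For $i=1,\dots,m$, set
> $$Y_i\gets\begin{bmatrix}B_{i-1}\Pi_i\\ a_i^\top\end{bmatrix},\qquad T_i\gets\mathrm{Shrink}(Y_iY_i^\top,\gamma),\qquad B_i\gets T_iY_i .$$
> 3. Write $T_i=[S_i,\,c_i]$ with $S_i\in\mathbb R^{r\times r}$. Set $w_j\gets B_{q_j}e_j$ for $j\in[n]$.
> 4. Return all $S_i,c_i,w_j$ and the *loss* $\mathcal E:=\|A\|_\Omega^2-\sum_j\|w_j\|_2^2$.

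The approximation is obtained by running the compression maps backwards:
$$\widehat A_{i,j}:=w_j^\top S_{q_j}S_{q_j-1}\cdots S_{i+1}c_i,\qquad(i,j)\in\Omega. \tag{2}$$
Since each $T_i$ is a contraction, $\|A-\widehat A\|_\Omega^2\le\mathcal E$ (Lemma C.1). A small perturbation makes every $S_i$ invertible, and then (2) factors as a rank-$r$ matrix (Lemma C.2). We allow $r=0$, in which case $\widehat A=0$.

### 4.2 Leverage Scores in Place of Rank

By (1), a $k$-dimensional subspace can capture only about a $k/(r+1)$ fraction of the mass discarded in any step. The rest is charged to the error of the competitor. The next lemma says more: the competitor may have large rank, provided that its leverage on the columns in question is small.

**Lemma 4.2** (Comparison through leverage). *Let $Q\in\mathbb R^{(n+n')\times d}$ have orthonormal columns, where $n'\ge0$, and let $\ell=\mathrm{lev}_Q([n])$. Let $D_1\in\mathbb R^{m\times n}$ and $D_2\in\mathbb R^{m\times n'}$ be such that the rows of $[D_1,D_2]$ lie in the column span of $Q$. For every $\beta\in(0,1]$, the loss of Algorithm 1 satisfies*
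$$\Big(1-\frac{(1+\gamma)\,\ell}{\beta\,(r+1)}\Big)\,\mathcal E\ \le\ \|A-D_1\|_\Omega^2+\beta\|D_2\|_F^2 .$$

The case $n'=0$ gives the theorem for monotone masks.

Now let $\Omega$ be block monotone, let $L$ have rank $k$, and let $X$ be a fit of rank $O(k)$ to the off-diagonal blocks. The row span of $L-X$ has dimension $O(k)$, so the leverages $\ell_b$ of the column blocks sum to $O(k)$. Lemma 4.2 lets us correct block $b$ with rank $O(\ell_b/\epsilon)$, rounded down to zero when $\ell_b$ is small. The price is $\beta$ times the squared off-diagonal distance from $X$ to $L$.

### 4.3 Alternating Minimization off the Diagonal

Write $\|\cdot\|_{\rm off}$ for the Frobenius norm on the off-diagonal blocks. A near optimal $X$ is not enough, since its distance to $L$ can be as large as its error. We need an $X$ that beats $L$ by enough to pay for that distance.

**Lemma 4.3.** *Fix $L$ of rank at most $k$. With probability at least $1-\delta$, the list built in Step 2 of Algorithm 3 contains a matrix $X$ with*
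$$\|A-X\|_{\rm off}^2+\tfrac14\|X-L\|_{\rm off}^2\le(1+\epsilon_0)\|A-L\|_{\rm off}^2. \tag{3}$$

Each update predicts the diagonal blocks by regression and then refits. The regression can be badly wrong in directions of high leverage. There are only $O(k)$ such directions, and changing $L$ along them inside the diagonal blocks does not change its off-diagonal error. We therefore analyze the update against this modified reference matrix.

Set $k':=2\cdot10^6k$ and $s:=257k'$. We have not optimized these constants. The procedure $\mathrm{Range}$ is the subspace iteration of Lemma A.1.

> **Algorithm 2.** $\mathrm{Update}(X)$
>
> 1. Split the block indices into two sides by independent fair coins.
> 2. For each side $\mathcal G$, let $G=\bigcup_{b\in\mathcal G}I_b$ and $C=\bigcup_{b\notin\mathcal G}J_b$, and set $V\gets\mathrm{Range}(X_{G,C}^\top,2k)$. For each $b\notin\mathcal G$, let $C_b=C\setminus J_b$ and set
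> $$U_b\gets\text{a minimizer of }\|X_{I_b,C_b}-UV_{C_b,*}^\top\|_F,\qquad W_b\gets U_bV_{J_b,*}^\top .$$
> 3. Let $B$ equal $A$ on the off-diagonal blocks and $W_b$ on $I_b\times J_b$.
> 4. Set $Z\gets\mathrm{Range}(B,s)$ and return $ZZ^\top B$ in factored form.

> **Algorithm 3.** Approximation under a block monotone mask
>
> 1. Set $\epsilon_0=\epsilon/3$, $t_{\max}=1+\lceil\log_2(1/\epsilon_0)\rceil$, $R=\lceil16(s+k)/\epsilon_0\rceil$ and $X_0=P_\Omega(A)$.
> 2. For $t=1,\dots,t_{\max}$, run $\mathrm{Update}(X_{t-1})$ independently $\lceil4\ln(t_{\max}/\delta)\rceil$ times and add the outputs to a list. Let $X_t$ be the output of this round that needs the smallest $\|\cdot\|_{\rm off}$-ball around it to contain more than half of the outputs of this round.
> 3. For each listed $X$, each $b$, and each $\rho\in\{0,1,3,7,\dots\}$ with $\rho\le R$, let $\mathcal E_b(X,\rho)$ be the loss of $\mathrm{Sweep}((A-X)_{I_b,J_b},\Omega_b,\rho,1)$.
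> 4. Choose $X$ and $(\rho_b)$ to minimize $\|A-X\|_{\rm off}^2+\sum_b\mathcal E_b(X,\rho_b)$ subject to $\sum_b\rho_b\le R$.
> 5. Factor the chosen sweeps by Lemma C.2, dividing $\eta$ equally among the blocks. Return $X$ plus the resulting block diagonal matrix.

### 4.4 Putting Things Together

**Theorem 4.4** (Monotone masks). *Let $A\in\mathbb R^{m\times n}$, let $\Omega$ be monotone, and let $r\ge k$, $\epsilon\in(0,1)$ and $\eta>0$. A deterministic algorithm computes $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ with*
$$\|A-UV^\top\|_\Omega^2\le(1+\epsilon)\,\frac{r+1}{r+1-k}\,\mathrm{OPT}_k+\eta$$
*in time $O(|\Omega|r+nr^2+mr^3\log(2r/\epsilon))$.*

**Theorem 4.5** (Banded masks). *Let $A\in\mathbb R^{m\times n}$, let $\Omega$ be banded or block monotone, and let $\epsilon,\delta\in(0,1)$ and $\eta>0$. A randomized algorithm computes $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ with $r=O(k/\epsilon)$ such that, with probability at least $1-\delta$,*
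$$\|A-UV^\top\|_\Omega^2\le(1+\epsilon)\,\mathrm{OPT}_k+\eta .$$
*It takes $\widetilde O(|\Omega|r+(m+n)r^3)$ time. The same holds for every interval mask with $r=O(k\log(2n)/\epsilon)$.*

The term $\eta$ disappears if the output may be a state space model. Let $\mathcal S_k$ be the set of lower triangular $n\times n$ matrices with entries $x_i^\top F_iF_{i-1}\cdots F_{j+1}y_j$ for $j\le i$, where $x_i,y_j\in\mathbb R^k$ and the transitions $F_i\in\mathbb R^{k\times k}$ are arbitrary.

**Corollary 4.6** (State space models). *For every lower triangular $A\in\mathbb R^{n\times n}$, $r\ge k$ and $\epsilon\in(0,1)$, one can compute $\widehat A\in\mathcal S_r$, with transitions of norm at most $1$, such that*
$$\|A-\widehat A\|_F^2\le(1+\epsilon)\,\frac{r+1}{r+1-k}\,\inf_{L\in\mathcal S_k}\|A-L\|_F^2 .$$
*The time is $O(n^2r+nr^3\log(2r/\epsilon))$.*

**Comparison with [MMW21].** Their bounds for these masks come from a randomized protocol for the Greater-Than function. The cost of the protocol produces the factor $\mathrm{poly}(\log n/\epsilon)$ in the rank, and its errors produce the two additive terms. Theorems 4.4 and 4.5 lower the rank to $O(k/\epsilon)$ and replace those terms by $\epsilon\,\mathrm{OPT}_k+\eta$. Their framework covers more masks, and their algorithm is faster when most observed entries are zero.

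## 5 Conclusion

Monotone and banded masks admit relative error low rank approximation in polynomial time, with no assumption on the data and with rank independent of the size of the matrix. Leverage scores still drive the analysis when they are not small, because they tell us where rank must be spent.

We do not know whether a constant factor independent of $k$ is possible at rank exactly $k$, or whether the results extend to the multidimensional bands of [MMW21]. Our time bounds are in exact arithmetic, and we have not analyzed rounding errors. Remark 3.3 shows why the entries of $U$ and $V$ can be very large, so the form (2) is the natural one for an implementation.

# Appendix

**Roadmap.** Appendix A collects three linear algebra tools. Appendix B proves Lemma 4.1. Appendix C analyzes the sweep and proves Lemma 4.2, Theorem 4.4 and Corollary 4.6. Appendix D proves Lemma 4.3, and Appendix E proves Theorem 4.5.

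## A More Preliminary

### A.1 Approximate Truncation

For $B\in\mathbb R^{m\times n}$, let $\mathrm{Range}(B,s)$ return an orthonormal basis $Z$ of the column span of $(BB^\top)^qG$. Here $G\in\mathbb R^{m\times s}$ is standard Gaussian, and $q$ is the least integer with $4^q\ge1+3000m^{5/2}$.

**Lemma A.1.** *With probability at least $0.99$,*
$$\|(I-ZZ^\top)B\|\le2\sigma_{s+1}(B)\qquad\text{and}\qquad\sigma_s(ZZ^\top B)\ge\sigma_s(B)/2 .$$

*Proof.* If $\mathrm{rank}(B)\le s$, then $ZZ^\top B=B$ almost surely. Otherwise write $\sigma_i=\sigma_i(B)$, and rotate so that $BB^\top=\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_2)$ is diagonal with its top $s$ eigenvalues in $\Lambda_1$. Split $G$ into $G_1,G_2$ accordingly and let $F=G_2G_1^{-1}$.

Each row of $G_1^{-1}$ has norm distributed as $1/|g|$ with $g$ standard Gaussian. So $\|G_1^{-1}\|\le200s^{3/2}$ with probability at least $0.995$. By Markov's inequality, $\|G_2\|_F^2\le200m^2$ with probability at least $0.995$. On both events, $1+\|F\|\le4^q$.

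The span of $Z$ is that of $Y=\begin{bmatrix}\Lambda_1^q\\ \Lambda_2^qF\end{bmatrix}$. For a unit vector $x$ orthogonal to it,
$$\|B^\top x\|_2^{2q}\le x^\top\Lambda^qx=x^\top(\Lambda^q-[Y,0])x\le(1+\|F\|)\,\sigma_{s+1}^{2q},$$
where the first step is Jensen's inequality and the second uses $x^\top Y=0$. This gives the first bound.

A vector in the span has the form $y=(x,z)$ with $z=\Lambda_2^qF\Lambda_1^{-q}x$. Split $z$ into $z'$, on the coordinates with $\sigma_i\ge\sigma_s/2$, and the rest $z''$. Then $\|z''\|_2\le4^{-q}\|F\|\|x\|_2\le\|x\|_2$, and hence
$$\|B^\top y\|_2^2\ge\sigma_s^2\|x\|_2^2+\tfrac14\sigma_s^2\|z'\|_2^2\ge\tfrac14\sigma_s^2\|y\|_2^2 .$$
The span has dimension $s$, so the second bound follows. ∎

**Lemma A.2.** *Let $s=257k'$, suppose both bounds of Lemma A.1 hold, and let $X=ZZ^\top B$. Every $L'$ of rank at most $k'$ satisfies*
$$\|B-X\|_F^2+\tfrac12\|X-L'\|_F^2\le\|B-L'\|_F^2 .$$

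*Proof.* Let $d=\|X-L'\|_F$. The Eckart–Young theorem and Lemma A.1 give
$$d\ge\sqrt{s-k'}\,\sigma_s(X)\ge4\sqrt{k'}\,\|B-X\| .$$
The matrix $E=(I-ZZ^\top)(X-L')=-(I-ZZ^\top)L'$ has rank at most $k'$ and Frobenius norm at most $d$. Therefore
$$|\langle B-X,X-L'\rangle|=|\langle B-X,E\rangle|\le\|B-X\|\sqrt{k'}\,d\le d^2/4 .$$
Expanding $\|(B-X)+(X-L')\|_F^2$ finishes the proof. ∎

### A.2 Extrapolation to Columns of Low Leverage

**Lemma A.3.** *Let the rows of $D$ lie in the column span of $Q$, which has orthonormal columns. Let $J$ be a set of columns and let $\theta\in(0,1]$. There is a matrix $F$ with*
$$\mathrm{rank}(F)\le2\,\mathrm{lev}_Q(J)/\theta\qquad\text{and}\qquad\|D_{*,J}-F\|_F^2\le\theta\,\|D_{*,J^c}\|_F^2 .$$

*Proof.* Write $D=KQ^\top$ and $H=Q_{J,*}^\top Q_{J,*}\preceq I$. Let $P$ project onto the eigenvectors of $H$ with eigenvalue at most $\theta/2$, and set $F=K(I-P)Q_{J,*}^\top$. Its rank is at most $2\,\mathrm{tr}(H)/\theta$. Moreover,
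$$\|KPQ_{J,*}^\top\|_F^2\le\tfrac\theta2\,\mathrm{tr}(KPK^\top)\le\theta\,\mathrm{tr}(K(I-H)K^\top)=\theta\|D_{*,J^c}\|_F^2,$$
where the first step uses $PHP\preceq\frac\theta2P$ and the second uses $P\preceq2(I-H)$. ∎

## B High Accuracy Shrinkage Solver

*Proof of Lemma 4.1.* If $r=0$, then $T$ is empty and (1) is trivial. If $YY^\top$ is singular, take a nonzero null vector of it and let the rows of $T$ be an orthonormal basis of its orthogonal complement. Then $\Delta=0$.

Otherwise compute a Cholesky factorization $YY^\top=K^\top K$. The matrix $O=K^{-\top}Y$, which we do not compute, has orthonormal rows. With $H=KK^\top$ we have $Y^\top Y=O^\top HO$.

The least eigenvalue $\mu$ of $H$ satisfies $1/\mathrm{tr}(H^{-1})<\mu\le(r+1)/\mathrm{tr}(H^{-1})$. Testing whether $H-\lambda I\succ0$ takes $O(r^3)$ time. So $O(\log(2r/\gamma))$ bisection steps find $\lambda$ with
$$0<\lambda<\mu\le\Big(1+\frac\gamma{r+1}\Big)\lambda .$$

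Let the largest diagonal entry of $(H-\lambda I)^{-1}$ be $1/\nu$, at position $h$. The trace of this inverse is at least $1/(\mu-\lambda)$, so $\nu\le(r+1)(\mu-\lambda)\le\gamma\lambda$. Since $\nu\,e_h^\top(H-\lambda I)^{-1}e_h=1$, the matrix $H-\lambda I-\nu e_he_h^\top$ is positive semidefinite and singular. Factor it as $C^\top C$ with $C\in\mathbb R^{r\times(r+1)}$, and return $T=CK^{-\top}$.

Then $T^\top T\preceq K^{-1}HK^{-\top}=I$. Also $TY=CO$, so $\Delta=O^\top(\lambda I+\nu e_he_h^\top)O$. Hence $\|\Delta\|\le(1+\gamma)\lambda$ and $\mathrm{tr}\,\Delta\ge(r+1)\lambda$, which gives (1). ∎

## C Analysis of the Sweep

Let $\Delta_i:=Y_i^\top Y_i-B_i^\top B_i\succeq0$. Since $Y_i=Y_i\Pi_i$, we have $B_i=B_i\Pi_i$ and $\Delta_i=\Pi_i\Delta_i\Pi_i$.

### C.1 Upper Bounding the Error by the Loss

**Lemma C.1.** $\ \|A-\widehat A\|_\Omega^2\le\mathcal E=\sum_{i=1}^m\mathrm{tr}\,\Delta_i$.

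*Proof.* Let $\Phi_0$ be the empty $r\times0$ matrix, and let $\Phi_i=T_i\,\mathrm{diag}(\Phi_{i-1},1)\in\mathbb R^{r\times i}$. Then $\|\Phi_i\|\le1$, and column $h$ of $\Phi_i$ is $S_i\cdots S_{h+1}c_h$.

Fix a column $j$, and let $q=q_j$ and $x=A_{[q],j}$. For $i\le q$ we have $\Pi_ie_j=e_j$, so induction gives $B_ie_j=\Phi_ix_{[i]}$. Thus $w_j=\Phi_qx$, and by (2), $\widehat A_{[q],j}=\Phi_q^\top\Phi_qx$. Now
$$\|x-\Phi_q^\top\Phi_qx\|_2^2\le x^\top(I-\Phi_q^\top\Phi_q)x=\|x\|_2^2-\|w_j\|_2^2=\sum_{i=1}^m(\Delta_i)_{j,j}.$$
The first step uses $0\preceq I-\Phi_q^\top\Phi_q\preceq I$. For the last step, $(\Delta_i)_{j,j}$ equals $\|B_{i-1}e_j\|_2^2+A_{i,j}^2-\|B_ie_j\|_2^2$ when $i\le q$ and vanishes when $i>q$. Summing over $j$ proves both claims. ∎

### C.2 Upper Bounding the Loss by Leverage

*Proof of Lemma 4.2.* Let $Q_1$ consist of the first $n$ rows of $Q$, and $Q_2$ of the rest. For $\xi>0$, define
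$$\Gamma=\beta Q_2^\top Q_2+\xi I,\qquad P_i=\Pi_iQ_1(Q_1^\top\Pi_iQ_1+\Gamma)^{-1}Q_1^\top\Pi_i,\qquad M_i=\Pi_i-P_i .$$
The formula for ridge regression gives, for every $x\in\mathbb R^n$,
$$x^\top M_ix=\min_{z\in\mathbb R^d}\ \|\Pi_i(x-Q_1z)\|_2^2+z^\top\Gamma z. \tag{4}$$
As $p_i$ is nonincreasing, (4) shows that $M_1\succeq\dots\succeq M_m\succeq0$.

**The trace of $P_i$.** Let $K=Q_1^\top Q_1+\Gamma$. Then
$$\mathrm{tr}\,P_i=d-\mathrm{tr}\big(\Gamma(Q_1^\top\Pi_iQ_1+\Gamma)^{-1}\big)\le d-\mathrm{tr}(\Gamma K^{-1})=\mathrm{tr}(Q_1^\top Q_1K^{-1})\le\ell/\beta,$$
where the second step uses $\Pi_i\preceq I$ and the last uses $K\succeq\beta I$. Together with (1) and $P_i\succeq0$, this gives
$$\langle\Delta_i,M_i\rangle\ge\mathrm{tr}\,\Delta_i-\|\Delta_i\|\,\mathrm{tr}\,P_i\ge\Big(1-\frac{(1+\gamma)\ell}{\beta(r+1)}\Big)\mathrm{tr}\,\Delta_i. \tag{5}$$

**Telescoping.** Let $\psi_0=0$ and $\psi_i=\langle B_i^\top B_i,M_i\rangle\ge0$. Then
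$$\langle\Delta_i,M_i\rangle=a_i^\top M_ia_i+\langle B_{i-1}^\top B_{i-1},M_i\rangle-\psi_i\le a_i^\top M_ia_i+\psi_{i-1}-\psi_i,$$
where the first step uses $\Pi_iM_i\Pi_i=M_i$, and the second uses $M_i\preceq M_{i-1}$, or $B_0=0$ when $i=1$.

Write row $i$ of $[D_1,D_2]$ as $(Qz_i)^\top$, and use $z=z_i$ in (4). Summing over $i$ gives
$$\sum_i\langle\Delta_i,M_i\rangle\le\sum_ia_i^\top M_ia_i\le\|A-D_1\|_\Omega^2+\beta\|D_2\|_F^2+\xi\sum_i\|z_i\|_2^2 .$$
Combine this with (5) and Lemma C.1, and let $\xi\to0$. ∎

### C.3 From Transitions to Factors

**Lemma C.2.** *From the output of Algorithm 1 and any $\eta>0$, one can compute $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ with $\|A-UV^\top\|_\Omega^2\le\mathcal E+\eta$ in time $O(mr^3+nr^2)$.*

*Proof.* If $\|A\|_\Omega=0$, return zero. Otherwise let $\alpha=\min\{1,\eta/(3\|A\|_\Omega^2)\}$ and $\zeta=\alpha m^{-3/2}$. Let $N_i$ map $\ker S_i$ isometrically onto $\ker S_i^\top$ and vanish on $(\ker S_i)^\perp$. Then $S_i'=S_i+\zeta N_i$ has the singular values of $S_i$ with each zero replaced by $\zeta$. So it is invertible and has norm at most $1$.

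Let $\Psi_i=S_i'\cdots S_1'$ and $\Psi_0=I$. Take $\Psi_i^{-1}c_i$ as row $i$ of $U$, and $\Psi_{q_j}^\top w_j$ as row $j$ of $V$. For $(i,j)\in\Omega$,
$$(UV^\top)_{i,j}=w_j^\top S'_{q_j}\cdots S'_{i+1}c_i .$$
Replacing one factor at a time, and using $\|c_i\|_2\le1$, shows that this differs from (2) by at most $m\zeta\|w_j\|_2$. Since $\sum_j\|w_j\|_2^2\le\|A\|_\Omega^2$, we get $\|\widehat A-UV^\top\|_\Omega\le\alpha\|A\|_\Omega$. By Lemma C.1 and $\mathcal E\le\|A\|_\Omega^2$,
$$\|A-UV^\top\|_\Omega^2\le(\sqrt{\mathcal E}+\alpha\|A\|_\Omega)^2\le\mathcal E+3\alpha\|A\|_\Omega^2\le\mathcal E+\eta .$$
The work is $O(r^3)$ per row and $O(r^2)$ per column. ∎

### C.4 Running Time

**Lemma C.3.** *For $r\ge1$, Algorithm 1 can be run in time $O(|\Omega|r+nr^2+mr^3\log(2r/\gamma))$.*

*Proof.* Form $B_i$ explicitly only when $r$ divides $i$. Between such steps, keep $B_i=Z_iH_i\Pi_i$. Here $H_i$ stacks the last explicit summary and the rows read since then, so it has at most $2r$ rows, and $Z_i=T_i\,\mathrm{diag}(Z_{i-1},1)$. Keep $B_iB_i^\top$ as well.

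Each $w_j$ costs $O(r^2)$. The blocks of $Y_iY_i^\top$ are
$$B_{i-1}B_{i-1}^\top-\sum_{j:\,q_j=i-1}w_jw_j^\top,\qquad B_{i-1}a_i=Z_{i-1}(H_{i-1}a_i),\qquad\|a_i\|_2^2 .$$
The first costs $O(r^2)$ per deleted column, and the other two cost $O(p_ir+r^2)$. Computing $T_i$, $Z_i$ and $B_iB_i^\top=T_iY_iY_i^\top T_i^\top$ costs $O(r^3\log(2r/\gamma))$.

Forming $B_i$ explicitly costs $O(p_ir^2)$. We charge this to the last $r$ rows, each of which has at least $p_i$ observed entries. ∎

### C.5 Monotone Masks: Main Result

*Proof of Theorem 4.4.* Run Algorithm 1 with $\gamma=\epsilon/(2k)$. For $L$ of rank at most $k$, apply Lemma 4.2 with $n'=0$, $D_1=L$, $\beta=1$, and $Q$ an orthonormal basis of the row span of $L$. Then $\ell\le k$, and
$$1-\frac{(1+\gamma)k}{r+1}=\frac{r+1-k-\epsilon/2}{r+1}\ge\Big(1-\frac\epsilon2\Big)\frac{r+1-k}{r+1},$$
because $r+1-k\ge1$. Taking the infimum over $L$ gives
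$$\mathcal E\le(1+\epsilon)\,\frac{r+1}{r+1-k}\,\mathrm{OPT}_k. \tag{6}$$
Lemmas C.2 and C.3 finish the proof. ∎

*Proof of Corollary 4.6.* The lower triangle is monotone once the rows are reversed, and then $q_j=n+1-j$. Transposing the product in (2) shows that $\widehat A\in\mathcal S_r$, with $x_i=c_{n+1-i}$, $y_j=w_j$ and $F_i=S_{n+2-i}^\top$ for $i\ge2$.

A member of $\mathcal S_k$ with invertible transitions agrees on the triangle with a matrix of rank at most $k$, as in Lemma C.2. Such members are dense in $\mathcal S_k$, so $\mathrm{OPT}_k\le\inf_{L\in\mathcal S_k}\|A-L\|_F^2$. Now apply (6) and Lemmas C.1 and C.3. ∎

## D Analysis of Alternating Minimization

In this section $\Omega$ is block monotone and $L$ is a fixed matrix of rank at most $k$. Write
$$f(X):=\|A-X\|_{\rm off}^2,\qquad d(X):=\|X-L\|_{\rm off}^2 .$$

### D.1 The Regression Step

**Lemma D.1.** *Fix $X$. With probability at least $0.9$ over Steps 1 and 2 of Algorithm 2, there are matrices $F_b\in\mathbb R^{I_b\times J_b}$ with*
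$$\sum_b\mathrm{rank}(F_b)\le k'-k\qquad\text{and}\qquad\sum_b\|L_{I_b,J_b}-F_b-W_b\|_F^2\le d(X)/72 .$$

*Proof.* Let $N$ equal $X-L$ on the off-diagonal blocks and zero elsewhere, and let $M=L+N$. Then $\|N\|_F^2=d(X)$, and $M$ agrees with $X$ on every entry that Step 2 reads.

**Part 1: leverage of the row blocks.** For a set $\mathcal H$ of block indices, let $I(\mathcal H)=\bigcup_{b\in\mathcal H}I_b$. For $b\in\mathcal H$, define
$$\lambda_{\mathcal H}=\frac{\|N_{I(\mathcal H),*}\|_F^2}k,\qquad\Sigma_{\mathcal H}=M_{I(\mathcal H),*}^\top M_{I(\mathcal H),*}+\lambda_{\mathcal H}I,\qquad\tau(b,\mathcal H)=\mathrm{tr}(M_{I_b,*}\Sigma_{\mathcal H}^\dagger M_{I_b,*}^\top).$$
We claim that $\sum_{b\in\mathcal H}\tau(b,\mathcal H)\le2k$. If $\lambda_{\mathcal H}=0$, the sum is the rank of a submatrix of $L$. Otherwise it equals $\sum_i\sigma_i^2/(\sigma_i^2+\lambda_{\mathcal H})$ over the singular values of $M_{I(\mathcal H),*}$. The first $k$ terms are at most $1$ each, and $\sum_{i>k}\sigma_i^2\le k\lambda_{\mathcal H}$ by Eckart–Young. This proves the claim.

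Let $\mathcal H_b$ consist of $b$ together with the side that does not contain $b$. Put $\lambda_b=\lambda_{\mathcal H_b}$ and $\tau_b=\tau(b,\mathcal H_b)$. The set $\mathcal H_b$ is uniform among the sets containing $b$. So for a uniformly random set $\mathcal H$,
$$\mathbb E\sum_b\tau_b=2\,\mathbb E\sum_{b\in\mathcal H}\tau(b,\mathcal H)\le4k,\qquad\mathbb E\sum_b\lambda_b\tau_b\le2\,\mathbb E[2k\lambda_{\mathcal H}]=2d(X).$$
By Markov's inequality and Lemma A.1, with probability at least $1-\frac2{25}-\frac2{100}=0.9$, both calls to $\mathrm{Range}$ succeed and
$$\sum_b\tau_b\le100k,\qquad\sum_b\lambda_b\tau_b\le50\,d(X). \tag{7}$$
Assume this event from now on.

**Part 2: each row block is close to the span of $V$, except in a few directions.** Fix $b$, and let $G$, $C$ and $V$ be the objects that Step 2 uses for it. We have
$$\|M_{G,C}(I-VV^\top)\|\le2\sigma_{2k+1}(M_{G,C})\le2\sigma_{k+1}(N_{G,C})\le2\sqrt{\lambda_b},$$
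where the first step is Lemma A.1, the second is Weyl's inequality, and the third uses $k\sigma_{k+1}(N_{G,C})^2\le\|N_{G,C}\|_F^2$.

Let $\Xi\in\mathbb R^{[n]\times C}$ equal $I-VV^\top$ on the rows in $C$ and zero elsewhere. Let
$$\Sigma=\Sigma_{\mathcal H_b},\qquad\Sigma_0=M_{G,*}^\top M_{G,*}+\lambda_bI,\qquad H=M_{I_b,*}\Sigma^\dagger M_{I_b,*}^\top,\qquad E=M_{I_b,*}\Xi .$$
The bound above gives $\|\Sigma_0^{1/2}\Xi\|^2\le5\lambda_b$. Since $\Sigma=\Sigma_0+M_{I_b,*}^\top M_{I_b,*}$, we have $M_{I_b,*}\Sigma^\dagger\Sigma=M_{I_b,*}$, and so $(I-H)M_{I_b,*}=M_{I_b,*}\Sigma^\dagger\Sigma_0$. Therefore
$$\|(I-H)E\|_F^2\le\|M_{I_b,*}\Sigma^\dagger\Sigma_0^{1/2}\|_F^2\cdot\|\Sigma_0^{1/2}\Xi\|^2\le5\lambda_b\tau_b,$$
where the last step uses $\Sigma_0\preceq\Sigma$ and $\mathrm{tr}\,H=\tau_b$.

Let $P$ project onto the eigenvectors of $H$ with eigenvalue at most $1/2$. Then $P\preceq4(I-H)^2$, so
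$$\mathrm{rank}(I-P)\le2\tau_b,\qquad\|PE\|_F^2\le20\lambda_b\tau_b. \tag{8}$$

**Part 3: the regression error.** Let $D=L_{I_b,C}-U_bV^\top$, so that $D_{*,J_b}=L_{I_b,J_b}-W_b$. Let $P'$ project onto the column span of $V_{C_b,*}$. Least squares gives $U_bV_{C_b,*}^\top=M_{I_b,C_b}P'$. Also $M_{I_b,C_b}=M_{I_b,C}VV_{C_b,*}^\top+E_{*,C_b}$. Hence
$$D_{*,C_b}=M_{I_b,C_b}(I-P')-N_{I_b,C_b}=E_{*,C_b}(I-P')-N_{I_b,C_b}.$$
By (8),
$$\|PD_{*,C_b}\|_F^2\le40\lambda_b\tau_b+2\|N_{I_b,*}\|_F^2 .$$

Let $Q$ be an orthonormal basis for the span of the columns of $V$ and the rows of $L_{*,C}$. It has at most $3k$ columns, depends only on the side, and spans the rows of $PD$. Apply Lemma A.3 to $PD$ with $J=J_b$ and $\theta=1/150000$, and call the resulting matrix $F_b'$. Set $F_b=(I-P)D_{*,J_b}+F_b'$. Then
$$\mathrm{rank}(F_b)\le2\tau_b+2\,\mathrm{lev}_Q(J_b)/\theta,\qquad\|D_{*,J_b}-F_b\|_F^2\le\theta\,(40\lambda_b\tau_b+2\|N_{I_b,*}\|_F^2).$$

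The leverages sum to at most $3k$ on each side. By (7), the ranks sum to at most $200k+12k/\theta\le k'-k$, and the squared errors sum to at most $2002\,\theta\,d(X)\le d(X)/72$. ∎

### D.2 Main Induction

**Lemma D.2.** *Fix $X$ and let $X^+=\mathrm{Update}(X)$. With probability at least $0.89$,*
$$f(X^+)+\tfrac12d(X^+)\le f(L)+\tfrac1{72}d(X). \tag{9}$$

*Proof.* Assume the event of Lemma D.1 and the success of $\mathrm{Range}$ in Step 4. Let $L'$ be $L$ with $F_b$ subtracted from each diagonal block. It has rank at most $k'$ and agrees with $L$ on the off-diagonal blocks. Then
$$f(X^+)+\tfrac12d(X^+)\le\|B-X^+\|_F^2+\tfrac12\|X^+-L'\|_F^2\le\|B-L'\|_F^2\le f(L)+\tfrac1{72}d(X),$$
where the first step adds the diagonal blocks to both norms, the second is Lemma A.2, and the third is Lemma D.1. ∎

*Proof of Lemma 4.3.* Call an output of round $t$ *good* if it satisfies (9) with $X=X_{t-1}$. Condition on $X_{t-1}$ and apply Hoeffding's inequality, then take a union bound over $t$. With probability at least $1-\delta$, more than half of the outputs of every round are good.

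Assume this event, and suppose that no listed matrix satisfies (3). Subtracting the negation of (3) from (9), every good output $X^+$ of round $t$ has
$$\tfrac14d(X^+)<\tfrac1{72}d(X_{t-1})-\epsilon_0f(L). \tag{10}$$
So the good outputs lie within distance $\alpha:=\sqrt{d(X_{t-1})/18}$ of $L$, and within $2\alpha$ of each other. The ball that defines $X_t$ therefore has radius at most $2\alpha$. It contains a good output, because two majorities intersect. Thus $d(X_t)\le9\alpha^2=d(X_{t-1})/2$.

Since $d(X_0)=f(L)$, we obtain $d(X_{t_{\max}-1})\le\epsilon_0f(L)$. In the last round, (10) then gives $d(X^+)<0$, a contradiction. ∎

## E From Block Monotone to Banded Masks

### E.1 Allocating Rank by Leverage

**Lemma E.1.** *Theorem 4.5 holds for block monotone masks.*

*Proof.* **Correctness.** The output of Algorithm 3 has rank at most $s+R=O(k/\epsilon)$. Let $v$ be the minimum in Step 4. By Lemma C.2, the squared error of the output is at most $v+\eta$.

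Fix $L$ of rank at most $k$, and let $X$ be a listed matrix satisfying (3). Let $D=L-X$, let $Q$ be an orthonormal basis of its row span, and let $\ell_b=\mathrm{lev}_Q(J_b)$. Then $\sum_b\ell_b\le s+k$.

Let $\rho_b$ be the least element of $\{0,1,3,7,\dots\}$ with $\rho_b+1\ge8\ell_b/\epsilon_0$. Then $\rho_b\le16\ell_b/\epsilon_0$, so $\sum_b\rho_b\le R$ and this choice is feasible in Step 4.

Apply Lemma 4.2 to the data $(A-X)_{I_b,J_b}$, with $D_1=D_{I_b,J_b}$, $D_2=D_{I_b,J_b^c}$, $\gamma=1$ and $\beta=1/4$. It gives
$$(1-\epsilon_0)\,\mathcal E_b(X,\rho_b)\le\|A-L\|_{\Omega_b}^2+\tfrac14\|D_{I_b,J_b^c}\|_F^2 .$$
Summing over $b$,
$$(1-\epsilon_0)\,v\le\|A-X\|_{\rm off}^2+\tfrac14\|X-L\|_{\rm off}^2+\sum_b\|A-L\|_{\Omega_b}^2\le(1+\epsilon_0)\|A-L\|_\Omega^2,$$
where the last step is (3).

By Lemma 4.3 and $\epsilon_0=\epsilon/3$, we conclude that $\Pr[v\le(1+\epsilon)\|A-L\|_\Omega^2]\ge1-\delta$ for each $L$. The algorithm does not depend on $L$. Along a sequence whose errors decrease to $\mathrm{OPT}_k$, these events are nested, so $\Pr[v\le(1+\epsilon)\mathrm{OPT}_k]\ge1-\delta$.

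**Running time.** We may assume that there are at most $m+n$ blocks. Evaluating a listed matrix on $\Omega$ costs $O(|\Omega|k)$, and each distance then costs $O(|\Omega|)$.

The regression for block $b$ has Gram matrix $I-V_{J_b,*}^\top V_{J_b,*}$. So all the regressions of one update cost $O(|\Omega|k+(m+n)k^3)$. Each $W_b$ is kept in factored form, so a product of $B$ or $B^\top$ with a vector costs $O(|\Omega|+(m+n)k)$. One update, including its calls to $\mathrm{Range}$, therefore costs $\widetilde O(|\Omega|k+(m+n)k^3)$.

The list has $\widetilde O(1)$ members. By Lemmas C.2 and C.3, Steps 3 and 5 cost $\widetilde O(|\Omega|R+(m+n)R^3)$. Step 4 is a knapsack problem with capacity $R$, which dynamic programming solves in $\widetilde O((m+n)R)$ time. ∎

### E.2 Decomposing the Mask

**Lemma E.2.** *If $\Omega$ is banded, then $[m]\times[n]$ splits into four rectangles on each of which $\Omega$ is block monotone. If $\Omega$ is an interval mask, then $2\lfloor\log_2n\rfloor+3$ rectangles suffice. The rectangles can be found in $\widetilde O(m+n)$ time.*

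*Proof.* **Banded masks.** Let $i_1=1$. Given $i_b$, let $t_b=u_{i_b}$, and let $i_{b+1}$ be the first row with $l_i>t_b$. Stop at the first index $g$ for which there is no such row, and set $i_{g+1}=m+1$, $t_0=0$ and $t_{g+1}=n$. Define
$$I_b=\{i:i_b\le i<i_{b+1}\}\quad(b\le g),\qquad J_b=\{j:t_{b-1}<j\le t_b\}\quad(b\le g+1).$$
Since $l_i$ and $u_i$ are nondecreasing, every $i\in I_b$ satisfies
$$t_{b-1}\le l_i\le t_b\le u_i\le t_{b+1}.$$
So row $i$ observes a prefix of $J_b$, a suffix of $J_{b+1}$, and all other column blocks in full.

Split the row blocks by the parity of their index, and do the same for the column blocks. In each of the four rectangles, a row block has hidden entries in at most one column block, and conversely. Each such pair carries a monotone mask. Pairing the remaining blocks with empty parts shows that the rectangle is block monotone.

**Interval masks.** The rows that hide nothing form one fully observed rectangle. For any other row, let $c$ be a hidden column divisible by the highest power of two, say $2^h$. Then $c$ is an odd multiple of $2^h$, and the row hides neither $c-2^h$ nor $c+2^h$. So it observes a prefix of the left block $(c-2^h,c]$, a suffix of the right block $(c,c+2^h]\cap[n]$, and everything else.

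For fixed $h$, these blocks are disjoint as $c$ ranges over the odd multiples of $2^h$. Group the rows with this value of $h$ according to $c$. They are block monotone on the union of the left blocks, and also on the union of the right blocks. There are $\lfloor\log_2n\rfloor+1$ values of $h$. ∎

### E.3 Banded Masks: Main Result

*Proof of Theorem 4.5.* Let Lemma E.2 produce $\nu$ rectangles. Apply Lemma E.1 to each, with $\eta/\nu$ and $\delta/\nu$ in place of $\eta$ and $\delta$. Pad the outputs with zeros and add them. The sum has rank $O(\nu k/\epsilon)$.

The rectangles are disjoint, so the squared errors add. A matrix of rank at most $k$ has rank at most $k$ on every rectangle, so the optima of the rectangles sum to at most $\mathrm{OPT}_k$. A union bound gives the stated error with probability at least $1-\delta$, and summing the running times gives the stated time. ∎
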